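# Parallel Greedy Best-First Search with a Near-Optimal Bound on Running Time Relative to Sequential Search with a Fixed Tie-Breaking Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel versions of Greedy Best-First Search (GBFS) can be far slower than sequential GBFS. The OBAT algorithm limits this risk by bounding the number of expanded states. We show that this bound does not imply any speedup, and that ordering the open list so as to imitate sequential search also fails when there are duplicates. We then propose Bracket And Resume (BAR), a randomized parallel search for arbitrary directed state spaces and heuristics. Suppose that sequential GBFS, breaking ties by any fixed order on states, performs $M$ expansions and generations and finds a path $p$. If operations on single states take unit time, BAR finds a solution with $k$ threads in expected time $(M/k+|p|)\cdot\mathrm{polylog}(M+k)$. This includes the time for selecting states, detecting duplicates and coordinating threads. The bound is worst-case optimal up to the polylogarithmic factor.

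## 1 Introduction

GBFS (Doran and Michie 1966) is the basis of many satisficing planners, and one would like $k$ threads to run it about $k$ times faster. Simply sharing the open list does not achieve this. It can increase the number of expansions by an unbounded factor (Kuroiwa and Fukunaga 2020).

Recent algorithms limit the damage. OBAT (Shimoda and Fukunaga 2025) expands at most $N+k|p|$ states. Here $N$ and $p$ are the number of expansions and the solution of sequential GBFS, under the tie-breaking policy which maximizes this sum. TOP-GBFS (Tomasz et al. 2026) also bounds expansions, and ensures that additional threads do not increase the search time. Neither guarantee says that parallel search is *faster* than sequential search.

A speedup requires two things. The threads must work on states which sequential GBFS will need, long before it would reach them. They must also identify those states cheaply. An analysis which counts expansions, or rounds of expansions, treats the second task as free. In a tree that task is easy, because the path to a state determines its place in the sequential order. In a graph, one duplicate can change the priority of a large explored region, and this can happen in every round. Propagating the changes can consume the entire speedup, while ignoring them can lose the solution path.

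This paper bounds the total running time. The main contributions are:

1. We show that OBAT, and two natural algorithms which follow the sequential order, can fail to obtain a speedup even when the solution is very short.
2. We propose BAR and prove that its expected time is $\tilde O(M/k+|p|)$, where $M$ counts the expansions and generations of sequential GBFS. Up to polylogarithmic factors, the speedup is linear for all $k\le M/|p|$, and the bound is worst-case optimal. To our knowledge, this is the first speedup guarantee for GBFS on graphs which counts every operation.
3. We show that the exact sequential expansion order and solution can be computed in expected time $\tilde O(M/k+D)$, where $D$ is the depth of the sequential search tree.

The upper bounds assume unit-time operations on states and tie-breaking by a fixed order on states. They place no restriction on the heuristic or the graph. Our results are theoretical, and we have not optimized the logarithmic factors.

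Section 2 gives background, and Section 3 presents the negative examples. Sections 4 and 5 describe and analyze BAR for states with at most two successors. Section 6 removes that restriction.

## 2 Preliminaries and Background

**State Spaces.** A state space has a finite set $S$ of states, a successor function $\mathit{succ}$, an initial state $s_{init}$, and a set of goal states. Goals have no successors, and at least one is reachable. A heuristic $h$ assigns a real value to each state. We write $|\pi|$ for the number of states on a path $\pi$.

**GBFS with a Fixed Tie-Breaking Order.** We are given a total order $<$ on states such that $h(x)<h(y)$ implies $x<y$. For example, ties may be broken by further heuristics, then by a hash value, then by the state encoding. GBFS repeatedly expands the smallest open state, discards successors generated before, and stops when it selects a goal.

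Let $N$ be the number of states it expands, including the goal. Let $M$ be $N$ plus the number of successors it generates, including duplicates. The *parent path* of a state is obtained by tracing first-generation pointers back to $s_{init}$. Let $p$ be the parent path of the selected goal, and let $D$ be the largest length of the parent path of an expanded state.

**Cost Model.** Word operations take unit time. So do computing $|\mathit{succ}(s)|$, generating and evaluating the $i$-th successor of $s$, testing for a goal, and comparing two states. States can be discovered only by generating them.

The *work* of an algorithm is its number of operations, and its *span* is its longest chain of dependent operations. On a concurrent-read, exclusive-write PRAM with $k$ threads, it takes time $\tilde O(\text{work}/k+\text{span})$, including scheduling (Brent 1974; JáJá 1992). Sorting, prefix sums, pointer jumping in forests, and batched search tree operations take $\tilde O(n)$ work and $\tilde O(1)$ span on $n$ items (JáJá 1992).

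The notation $\tilde O$ hides factors polylogarithmic in the stated parameters and the number of stored states. In Theorems 2 and 3, these are $\mathrm{polylog}(M+k)$. There is no dependence on $|S|$.

**Prioritized Parallel Search.** Saletore and Kalé (1990) obtained consistent speedups in tree search by giving priority to nodes which come early in the sequential order. Blelloch, Gibbons, and Matias (1999) analyzed this principle for task graphs. Karp and Zhang (1993) proved linear speedups for backtracking and branch-and-bound on trees. For explicit directed graphs, there are work-span tradeoffs for shortest paths and lexicographic bottleneck paths (Karczmarz, Nadara, and Sokołowski 2025; Hair et al. 2026). Those bounds depend on the size of the whole graph, which in planning can be exponentially larger than $M$.

**Labels.** The behavior of best-first search is governed by the largest values along paths (Dechter and Pearl 1985). This underlies high-water marks and benches (Wilt and Ruml 2014; Heusner, Keller, and Helmert 2017), and a recursive version describes the directed Prim algorithm (Malanowski 2025). We use the following form of this idea.

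**Definition 1.** A *label* is a set of states, written in decreasing order. Labels are compared lexicographically, with a proper prefix being smaller. Equivalently, $\alpha<\beta$ if the largest state in their symmetric difference belongs to $\beta$. For a state $x$, let
$$\alpha\oplus x=\{y\in\alpha:y>x\}\cup\{x\}.$$
For a sequence $\pi$ of states, $\alpha\oplus\pi$ applies this operation to each state in turn. The label of $\pi$ is $\lambda(\pi)=\emptyset\oplus\pi$.

Thus $\lambda(\pi)$ consists of the suffix maxima of $\pi$. Its smallest entry is the last state of $\pi$, so paths with different last states have different labels. Also,
$$\alpha\oplus\pi=\alpha\oplus\lambda(\pi)=\{y\in\alpha:y>\max\pi\}\cup\lambda(\pi).$$
We use three properties.

- **(L1)** If $\alpha\le\beta$, then $\alpha\oplus x\le\beta\oplus x$.
- **(L2)** If $x\notin\alpha$, then $\alpha<\alpha\oplus x$.
- **(L3)** If $\beta,\beta'$ are nonempty labels disjoint from $\alpha$, then $\beta<\beta'$ iff $\alpha\oplus\beta<\alpha\oplus\beta'$.

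The first two are immediate. For (L3), let $\beta<\beta'$. If their maxima agree, both retain the same part of $\alpha$. Otherwise, $\max\beta'$ is the largest state on which the two results differ.

**Definition 2.** An *instance* $I=(V,\Sigma)$ consists of a set $V\subseteq S$ and a set of *sources* $\Sigma\subseteq V$. A path of $I$ starts in $\Sigma$ and stays in $V$. Let $\ell_I(v)$ be the least label of a path of $I$ ending in $v$. A path is *tight* if it repeats no state and each of its prefixes, ending in $v$ say, has label $\ell_I(v)$.

If we delete states or sources which a tight path does not use, it remains tight, with the same values of $\ell$. We write $I_{init}=(S,\{s_{init}\})$.

**Lemma 1.** GBFS expands the $N$ reachable states with the least values of $\ell_{I_{init}}$, in increasing order. Their parent paths are tight.

*Proof.* Let GBFS continue past goals until it has expanded all reachable states $v_1,v_2,\dots$. Put $\mu_j=\lambda(v_1,\dots,v_j)$. These labels increase by (L2).

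Consider a transition $v_i\to v_j$. If $i<j$, then $v_j$ was open while $v_{i+1},\dots,v_{j-1}$ were selected. Those states are smaller than $v_j$, so $\mu_j=\mu_i\oplus v_j$. If $j\le i$, then $\mu_j=\mu_j\oplus v_j\le\mu_i\oplus v_j$. By induction and (L1), every path to $v_j$ has label at least $\mu_j$, with equality for the parent path. ∎

## 3 Pathological Behavior of Queue-Based Parallel Search

OBAT selects a waiting state only if it has the least $h$-value among waiting states, and no state under expansion has a smaller one.

**Proposition 1.** There are binary trees with $|p|=O(\log N)$ on which OBAT takes time $\Omega(N)$ for every $k$.

*Proof.* Number a complete binary tree in breadth-first order, use the numbers as $h$-values, and attach the only goal to the last leaf. When a state is selected, every other waiting state has a larger $h$-value. Hence all states are expanded one at a time. ∎

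Lemma 1 suggests a remedy, which we call *label-ordered search*. In each round, remove the $k$ open states with the least labels and expand them. A state with label $\alpha$ offers $\alpha\oplus x$ to each successor $x$, and open states keep their best offer. It remains to decide whether an expanded state is reopened when it receives a better offer.

**Proposition 2.** Without reopening, label-ordered search with $k=3$ can expand arbitrarily many states when $N=6$. With reopening, for every $k\ge2$, it can take $\Omega(N)$ rounds with $|p|=7$ and $N$ arbitrarily large.

*Proof.* For the first claim, let $s_{init}$ have $h$-value 8 and successors $x,v,u$ with $h$-values 5, 6, 7. Add transitions $x\to y\to w\to w'\to\mathit{goal}$, $u\to w$ and $v\to v'$. Give $v'$ many dead-end successors. All remaining non-goal states have $h$-value 1.

GBFS expands six states. The parallel search expands $x,v,u$ in round 2 and $y,v',w$ in round 3. The label of $w'$ then contains $u$, so $w'$ waits behind all the dead ends.

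For the second claim, let $s_{init}$ be the largest state. Its successors $e_1<\dots<e_{n+1}$ are the next largest. State $e_{n+1}$ begins a chain of six states ending in the only goal. Every other $e_j$ begins a separate gadget with transitions
$$e_j\to a_1\to\dots\to a_{k+3},\qquad a_i\to b_i\to z\quad(1\le i\le k+3),$$
where $z$ has $k$ dead-end successors. We set $b_1>\dots>b_{k+3}$ and make the $a_i$, $z$ and the dead ends smaller still. Then $N=\Theta(nk)$.

Consider a round which starts after $a_i$, but not $a_{i+1}$, has been expanded, where $i<k+3$. State $b_i$ is open, because its label exceeds that of $a_{i+1}$. Its label is smaller than any label $z$ has received. So if the round expands $z$, it also expands $b_i$, which reopens $z$ with a better label. Consequently, if the round expands a dead end, it also expands $z$, which reopens every dead end. Thus all $k$ dead ends stay open from the first expansion of $z$ until $a_{k+3}$ is expanded.

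A round which serves a later gadget or the chain must expand all open states of gadget $j$, and there must be fewer than $k$ of them. After four such rounds, $z$ has been expanded. Hence at most four occur by the time gadget $j$ expands $a_{k+3}$. Gadget $j+1$ then needs at least $k$ more rounds to expand its own $a_{k+3}$. The goal cannot be generated before gadget $n$ has done so, which takes at least $nk$ rounds. ∎

Recomputing all labels after each round would avoid both examples, but it requires a pass over the explored graph in every round.

## 4 Bracket And Resume (BAR)

In Sections 4 and 5, every state has at most two successors.

BAR rests on the observation that finding the states whose labels lie below a given label $\sigma$ is easier than ordering them. A *sweep* finds these states up to depth $t$, and gives up if there are more than $kt$. By binary search, BAR finds two consecutive known labels such that the sweep finishes for the first and gives up for the second. The unknown label of the goal can lie in three places:

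- Below this bracket, the finished sweep has followed the solution path for $t$ steps.
- Above the bracket, the abandoned sweep has found $kt$ states which GBFS also expands.
- Inside the bracket, all known states below it can be closed, and the search can resume without ever reopening them.

BAR provides for all three cases without knowing which one holds.

**Forests.** A *forest of $I$* is a rooted forest whose vertices are marked with states, so that every root-to-vertex sequence is a path of $I$. A state may mark several vertices. Let $\lambda_F(v)$ be the least label of a path of $F$ ending in $v$. We say that $F$ *settles* $v$ if $\lambda_F(v)=\ell_I(v)$. We also write $F$ for its set of states.

Reduce($F$) keeps one vertex per state without increasing any $\lambda_F(v)$, and sorts the states by label (Lemma 2).

For a forest $A$ of $I=(V,\Sigma)$, the *residual instance* $I/A$ has state set $V\setminus A$. Its sources are the states of $V\setminus A$ which lie in $\Sigma\cup\mathit{succ}(A)$. Given a forest $B$ of $I/A$, we join $A$ and $B$ into a forest $A*B$ of $I$. Each root of $B$ outside $\Sigma$ is attached to a least-label vertex of one of its predecessors in $A$.

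For $U\subseteq V$, let $I|U=(U,\Sigma\cap U)$. We use a dummy state $s_0$ whose successors are the sources.

**Sweeps.** Call a path *rising* if none of its prefixes has a larger label than the whole path. By (L2), a path without repeated states is rising.

Sweep($I,\rho,c,m$) takes a rising path $\rho$ with label $\sigma=(s_1,\dots,s_q)$, a depth $c$, and a budget $m$. It runs $q$ breadth-first *waves*. Wave $j$, for $0\le j<q$, starts at $s_j$ and may enter only states of $V$ which are smaller than $s_{j+1}$.

A lower-numbered wave may enter more states, so it must be allowed to take over from a higher-numbered one. Random delays keep this from happening often. This adapts the random shifts of Miller, Peng, and Xu (2013) and the record-counting argument of Cohen (1997).

Let $\Lambda=\lceil\log_2q\rceil$. Independently for each $j$, let $g_j$ be the number of heads before the first tail in fair coin flips, capped at $\Lambda$. Put $\delta_j=(\Lambda-g_j)c$.

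The output forest $W$ starts as $\rho$. For $\tau=1,\dots,(\Lambda+1)c$, as long as $W$ has fewer than $m$ states, perform this step:

1. Each wave $j$ makes *offers* to the permitted successors of the states it claimed in step $\tau-1$. If $\tau=\delta_j+1$, it makes offers to the permitted successors of $s_j$.
2. Each state which receives offers considers the lowest-numbered offering wave. That wave *claims* the state if its number is lower than that of every previous claimant.

A claim adds a vertex below the vertex which made the offer. Wave $j\ge1$ starts from the last occurrence of $s_j$ on $\rho$, and the first claims of wave 0 become roots. The result is *full* if $W$ has at least $m$ states, and *complete* otherwise.

**Ordering an Explored Region.** Algorithm 1 finds exact labels in an explicitly stored instance, in the manner of quicksort. It uses a deterministic procedure Trace, constructed in Lemma 5, which finds a path with a small label to one state.

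After a sweep, the *level* of a claimed state is the lowest wave which claimed it. If $s_j$ was never claimed, its level is $j$, for $0\le j\le q$. A transition $x\to y$ between states with levels is *admissible* in two cases: $y$ was claimed and has the same level as $x$, or $y$ was not claimed and its level is one more than that of $x$.

```
Algorithm 1: Order(I, c), where I = (V, Σ) is stored explicitly
1  delete from I every state that ends no path of at most c states
2  if V is empty: return the empty forest
3  choose u uniformly at random from V
4  c' ← c(⌈log₂|V|⌉ + 1)
5  A  ← Sweep(I, Trace(I, u, c), c', |V| + 1)
6  U  ← states other than u reachable from s₀
        by at most c admissible transitions
7  in parallel: B' ← Order(I|U, c) and B ← Order(I/A, c)
8  return Reduce(B' ∪ (A * B))
```

**The Main Search.** Algorithm 2 gives BAR. The two recursive calls to Explore run one after the other, and each uses all threads.

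```
Algorithm 2: Bracket And Resume
BAR:
   for t = 1, 2, 4, ...:
      F ← Explore(I_init, t)
      if F contains a goal: return its path in F

Explore((V, Σ), t):
1  Σ' ← the kt smallest sources (all, if there are fewer);  I ← (V, Σ')
2  F₀ ← the forest of one-state paths for Σ', in sorted order
3  if t = 1: return F₀
4  T ← Explore(I, t/2), with paths ρ₁, ..., ρᵣ in label order
5  lo ← 0;  hi ← r + 1;  W_lo, W_hi ← empty forests
6  while hi > lo + 1:
7     i ← ⌊(lo + hi)/2⌋;  W ← Sweep(I, ρᵢ, t, kt + 1)
8     if W is full: hi ← i, W_hi ← W   else: lo ← i, W_lo ← W
9  A ← W_lo ∪ (the first lo states of T, with their paths)
10 B ← Explore(I/A, t/2)
11 F ← Reduce(F₀ ∪ Order(I|W_lo, t) ∪ (A * B) ∪ W_hi)
12 return the first kt states of F (all, if there are fewer)
```

The binary search does not need the outcomes of the sweeps to be monotone in $i$. It always ends with adjacent indices.

**Example of Sweep Behavior.** In the second example of Proposition 2, consider a sweep for the path $(s_{init},e_{n+1})$. All gadgets belong to wave 1. They are searched together, and each of their states is claimed at most once. The repeated improvements to the label of $z$ cause no repeated work.

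## 5 Analysis of the Running Time of BAR

We first justify the operations on forests (Lemmas 2 and 3), then analyze Sweep, Trace and Order (Lemmas 4–6), and finally Explore.

**Lemma 2.** Reduce takes $\tilde O(n)$ work and $\tilde O(1)$ span on a forest with $n$ vertices. Every initial segment of its output is a forest.

*Proof.* By pointer jumping, link each vertex to its nearest ancestor with a strictly larger state. Labels are the root-to-vertex strings under these links. Name all substrings of length $2^i$ by repeated doubling and sorting (Karp, Miller, and Rosenberg 1972). Two labels can then be compared in $\tilde O(1)$ time, so we can sort the vertices by label.

For each state $v$, choose a vertex of least label, and among these one of least depth. Suppose its parent is marked $u$ and has label $\alpha$. Then $v\notin\alpha$, since otherwise an ancestor marked $v$ would already have label $\alpha\oplus v$. By (L2), $\lambda_F(u)\le\alpha<\lambda_F(v)$.

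Making $u$ the parent of $v$ therefore creates no cycle. By induction and (L1), no label increases. Sort again. In the new forest, each parent precedes its children by (L2). ∎

**Lemma 3.** Let $A$ be a forest of $I$. Let $\sigma$ be a label whose states lie in $A$, with $\lambda_A(w)\le\sigma$ for all $w\in A$. Let $\pi$ be a tight path to $v$ with $\ell_I(v)>\sigma$, and suppose that $A$ contains every state $w$ of $\pi$ with $\ell_I(w)\le\sigma$. Then the remaining states form a tight path $\pi'$ of $I/A$. Moreover, for every forest $B$ of $I/A$:

(a) if $B$ settles $v$ in $I/A$, then $A*B$ settles $v$ in $I$;

(b) if $\lambda_B(w)<\ell_{I/A}(v)$, then $\lambda_{A*B}(w)<\ell_I(v)$.

*Proof.* By (L1), each path $\rho$ of $I/A$ extends backward through $A$ to a path of $I$ with label at most $\sigma\oplus\lambda(\rho)$. In particular,
$$\lambda_{A*B}(w)\le\sigma\oplus\lambda_B(w).\tag{1}$$

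Labels increase along $\pi$, so $\pi'$ is a suffix. Its states have $\ell_I>\sigma$ and so lie outside $A$. Its first state $x$ is a source of $I/A$.

Let $\alpha$ be the label of the prefix before $x$, which may be empty. Then $\alpha\le\sigma<\alpha\oplus x$. Applying $\oplus x$ to all three terms gives $\alpha\oplus x=\sigma\oplus x$. Hence $\ell_I(y)=\sigma\oplus\lambda(\pi'_y)$ for each prefix $\pi'_y$ of $\pi'$ ending in $y$.

By (L3), a path of $I/A$ to $y$ with a label below $\lambda(\pi'_y)$ would extend to a path of $I$ with a label below $\ell_I(y)$. So $\pi'$ is tight, and $\ell_I(v)=\sigma\oplus\ell_{I/A}(v)$. Both (a) and (b) now follow from (1) and (L3). ∎

For a sweep, let $d_j(v)$ be the least positive number of transitions from $s_j$ to $v$ which enter only states permitted to wave $j$. This quantity does not depend on the random delays.

**Lemma 4.** Let $W=\mathrm{Sweep}(I,\rho,c,m)$, where $I=(V,\Sigma)$ and $\lambda(\rho)=\sigma=(s_1,\dots,s_q)$.

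(a) A claim by wave $j$ yields a path whose label is $(s_1,\dots,s_j)$ followed by states smaller than $s_{j+1}$. All paths of $W$ have label at most $\sigma$.

(b) If $W$ is complete, every $v$ with $d_j(v)\le c$ is claimed by a wave numbered at most $j$. Consequently, $W$ contains the last state of every path of $I$ with at most $c$ states and label at most $\sigma$.

(c) The span is $\tilde O(c)$, and the expected work is $\tilde O(m+|\rho|+|\Sigma|)$.

*Proof.* Part (a) follows from the construction and the fact that $\rho$ is rising. For the rest, we prove:

> (∗) After step $\tau$, state $v$ has been claimed by a wave numbered at most $j$ iff $\delta_i+d_i(v)\le\tau$ for some $i\le j$.

A claim by wave $i$ in step $\tau$ ends a route of $\tau-\delta_i$ transitions permitted to that wave. This gives one direction.

For the other, use induction on $d_i(v)$. If $d_i(v)=1$, wave $i$ makes an offer to $v$ in step $\delta_i+1$. Otherwise, the predecessor of $v$ on a shortest route is claimed by some wave $i'\le i$ no later than step $\delta_i+d_i(v)-1$. Since $v<s_{i+1}\le s_{i'+1}$, wave $i'$ makes an offer to $v$ in the following step. After that step, $v$ has a claimant numbered at most $i'$. This proves (∗).

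Since $\delta_j\le\Lambda c$, the first statement of (b) follows. Now take a path with at most $c$ states and label at most $\sigma$. If its label is a prefix of $\sigma$, it ends on $\rho$. Otherwise its label begins with $(s_1,\dots,s_j,x)$ for some $x<s_{j+1}$. The part of the path after the last occurrence of $s_j$ shows that its last state $v$ has $d_j(v)\le c$.

For (c), we first bound the number of claims on a fixed state $v$. Group the waves with $d_j(v)\le(\Lambda+1)c$ into $\Lambda+1$ classes by the value of $\lceil d_j(v)/c\rceil$. No other wave can claim $v$. If $i<j$ are in the same class and $g_i>g_j$, then $\delta_i+d_i(v)<\delta_j+d_j(v)$. By (∗), wave $j$ then never claims $v$. Let $K(v)$ count the waves in the classes which are not excluded in this way.

Fix a class and a value $a<\Lambda$. Given $g_j\ge a$, we have $g_j>a$ with probability $1/2$. So the probability that more than $r$ waves with value $a$ precede the first larger value is at most $2^{-r}$. The probability that more than $r$ waves have value $\Lambda$ is at most $\binom q{r+1}2^{-\Lambda(r+1)}\le2^{-r}$. Therefore
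$$\Pr\left[K(v)>r(\Lambda+1)^2\right]\le(\Lambda+1)^2\,2^{-r}.\tag{2}$$

A union bound over $S$ would be too costly, so we restrict it to a small fixed set. For each $j$, take the largest ball $\{v:d_j(v)\le r\}$ with fewer than $m$ states. Let $Y$ be the union of these balls. Then $|Y|<qm$, and $Y$ does not depend on the delays.

Suppose wave $j$ claims $v$ in a step after which $W$ still has fewer than $m$ states. By (∗), the whole ball of radius $d_j(v)$ is then in $W$, so $v\in Y$. The number of such claims is at most $m\cdot\max_{v\in Y}K(v)$. By (2) and a union bound over $Y$, its expectation is $\tilde O(m)$.

Only these claims and the $q$ starting points produce offers. The expected number of offers is thus $\tilde O(m+q+|\Sigma|)$. Each step sorts its offers and updates a search tree of claimants in one batch. This costs $\tilde O(1)$ work per offer and $\tilde O(1)$ span. When no wave is active, we skip to the next starting time. ∎

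The next lemma adapts threshold splitting for bottleneck problems (Camerini 1978) to paths of bounded length.

**Lemma 5.** Let $I=(V,\Sigma)$ be stored explicitly, with $n=|V|$, and suppose that every state ends a path of at most $c$ states. Put $L=\lceil\log_2n\rceil$ and $c'=(L+1)c$. There is a deterministic procedure Trace($I,u,c$), with $\tilde O(n)$ work and $\tilde O(c)$ span, which returns a rising path to $u$ of length $\tilde O(n)$. Its label $\kappa(u)=(x_1,\dots,x_r)$ has these properties, where $x_0=s_0$:

(a) $\kappa(u)\le\lambda(\pi)$ for every path $\pi$ to $u$ with at most $c$ states.

(b) For each $j<r$, one can reach $u$ from $x_j$ in at most $c'$ transitions, entering only states of $V$ which are at most $x_{j+1}$.

*Proof.* Identify the states of $V$ with their ranks in $[0,2^L)$. A *walk* from $v\ne u$ is a sequence of transitions from $v$ which enters only states of $V$ and ends on first reaching $u$. Its *height* is the largest state it enters. Let $\beta(v)$ be the least height of a walk from $v$ with at most $c$ transitions. Let $Z$ be the set of states for which such a walk exists. It includes $s_0$.

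We build a tree $R$ of walks, rooted at $u$, in stages $0,\dots,L$. After stage $i$, each $v\in Z$ has a dyadic interval $J(v)$ of length $2^{L-i}$ and a current walk in $R$ such that:

- $\min J(v)\le\beta(v)$;
- the current walk has at most $(i+1)c$ transitions and height at most $\max J(v)$.

Stage 0 is a backward breadth-first search from $u$ to depth $c$.

Each later stage treats all intervals $J$ in parallel, using the intervals and walks of the previous stage. Let $J^-$ be the lower half of $J$. An *exit* is $u$ or a state whose interval lies to the left of $J$. Search backward from the exits to depth $c$, through states with interval $J$, using only transitions which enter states at most $\max J^-$. Each state found receives $J^-$. Its new walk follows the search to an exit and continues along that exit's walk. The other states receive the upper half and keep their walks.

The bounds on length and height are preserved. Suppose $J(v)=J$ and $\beta(v)\le\max J^-$. Every state $y\ne u$ on a walk attaining $\beta(v)$ is in $Z$ and has $\min J(y)\le\beta(y)\le\max J^-$. So $y$ either has interval $J$ or is an exit, and the search finds $v$. This preserves the first condition.

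A transition is used only for the interval of the state it leaves. Each stage therefore takes $\tilde O(n)$ work and $\tilde O(c)$ span. After stage $L$, the tree has $O(n(L+1))$ vertices and depth at most $c'$. Every $v\in Z$ has a walk in it of height at most $\beta(v)$.

Now start at $x_0=s_0$. Among all walks of $R$ from $x_j$, choose one of least height, and let $x_{j+1}$ be that height. Follow it to the first occurrence of $x_{j+1}$. Stop when $x_{j+1}=u$.

If $x_{j+1}\ne u$, the part of the chosen walk after the last occurrence of $x_{j+1}$ has smaller height. Hence $x_1>x_2>\cdots$. The pieces form a rising path with label $(x_1,\dots,x_r)$, and (b) holds.

Every vertex of piece $j$ except its last begins a walk of height exactly $x_{j+1}$. So no vertex of $R$ is used in this way twice, and the total length is at most the size of $R$. The next vertex to visit depends only on the current vertex, so pointer jumping extracts the path.

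For (a), let $\lambda(\pi)=(y_1,y_2,\dots)$ agree with $\kappa(u)$ in its first $j$ entries. If $x_j=u$, the labels are equal. Otherwise, the part of $\pi$ after the last occurrence of $x_j$, cut at its first visit to $u$, shows that $x_{j+1}\le\beta(x_j)\le y_{j+1}$. ∎

**Lemma 6.** Order($I,c$) settles every state which has a tight path of at most $c$ states. On an instance with $n$ states, its expected work is $\tilde O(n)$ and its expected span is $\tilde O(c)$.

*Proof.* Line 1 preserves all such paths and establishes the assumption of Lemma 5. The sweep in line 5 is complete, because its budget exceeds $|V|$. Write $\sigma=\kappa(u)=(s_1,\dots,s_q)$.

*Sizes of the recursive calls.* By induction on its length, an admissible path ending at level $j$ has label $(s_1,\dots,s_j)$, possibly followed by states smaller than $s_{j+1}$. Its label is thus at most $\sigma$. By Lemma 5(a),
$$U\subseteq\{w:\kappa(w)<\kappa(u)\}.$$
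Now suppose $\kappa(w)\le\sigma$. Either $\kappa(w)$ is a prefix of $\sigma$, or Lemma 5(b) gives $d_j(w)\le c'$, where $j$ is the length of their common prefix. In both cases $w\in A$. Hence
$$V\setminus A\subseteq\{w:\kappa(w)>\kappa(u)\}.$$

The labels $\kappa(w)$ are distinct and are determined before $u$ is drawn. So the two recursive instances are disjoint, and with probability at least $1/2$ both have at most $3n/4$ states. As in quicksort, the expected recursion depth is $O(\log n)$ and the expected total size of all calls is $O(n\log n)$. Lemmas 2, 4 and 5 give the cost bounds.

*Correctness.* We use induction on $n$. Let $\pi$ be a tight path to $v$ with at most $c$ states. If $\ell_I(v)=\sigma$, then $v=u$ and $A$ settles it. If $\ell_I(v)>\sigma$, Lemma 4 supplies the assumptions of Lemma 3. By induction and Lemma 3(a), $A*B$ settles $v$.

Suppose $\ell_I(v)<\sigma$. Then $u$ is not on $\pi$, since otherwise Lemma 5(a) would give $\sigma\le\ell_I(u)\le\ell_I(v)$. We show that $\pi$ is admissible.

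For $y$ on $\pi$, let $j$ be the length of the common prefix of $\ell_I(y)$ and $\sigma$. No wave $i<j$ claims $y$, because that would produce a label below $\ell_I(y)$. There are two cases.

- If $\ell_I(y)=(s_1,\dots,s_j)$, then $y=s_j$. No wave $i\ge j$ may enter it, so it is unclaimed and has level $j$.
- Otherwise $d_j(y)\le c$, so $y$ is claimed and has level $j$.

Let $x$ precede $y$ on $\pi$, taking $x=s_0$ with the empty label if $y$ is first. The label of $x$ consists of $\ell_I(y)\setminus\{y\}$, possibly followed by states smaller than $y$. Its common prefix with $\sigma$ has length $j-1$ in the first case and $j$ in the second. Thus $x\to y$ is admissible.

It follows that $\pi$ is a tight path of $I|U$, and $B'$ settles $v$ by induction. ∎

We now show that each unit of $t$ buys either one step along a tight path or $k$ states which precede its end. No constant factor is lost in the induction. This matters because a constant loss at each level of recursion would accumulate to a power of $t$.

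**Theorem 1.** Let $t$ be a power of two, let $\pi$ be a tight path to $v$ in an instance $I$, and let $F=\mathrm{Explore}(I,t)$. For every outcome of the random choices, either $F$ settles $v$, or $F$ has at least $k(t-|\pi|+1)$ states $w$ with $\lambda_F(w)<\ell_I(v)$.

*Proof.* The claim is trivial if $|\pi|>t$, so assume $|\pi|\le t$. It suffices to prove it before the truncation in line 12. Indeed, if a settled $v$ or a state with a smaller label is removed, then $kt$ states with labels below $\ell_I(v)$ remain.

If line 1 drops the first state of $\pi$, then $F_0$ contains $kt$ states with labels below $\ell_I(v)$. Otherwise $\pi$ remains tight in the new instance, whose least labels we denote by $\ell$. If $t=1$, then $F_0$ settles $v$.

For $t>1$ we use induction. Put $\sigma_i=\lambda(\rho_i)$, $\sigma_0=\emptyset$ and $\sigma_{r+1}=\infty$. After the loop, $hi=lo+1$.

*Case 1: $\ell(v)\le\sigma_{lo}$.* The sweep $W_{lo}$ is complete, so it contains all states of $\pi$ by Lemma 4(b). By Lemma 6, the call to Order settles $v$.

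*Case 2: $\ell(v)\ge\sigma_{hi}$.* The sweep $W_{hi}$ is full. It has at least $kt+1$ states, with distinct labels which are at most $\sigma_{hi}$. At least $kt$ of these are below $\ell(v)$.

*Case 3: $\sigma_{lo}<\ell(v)<\sigma_{hi}$.* Let $j<|\pi|$ be the number of states on $\pi$ with $\ell\le\sigma_{lo}$, and let $x$ be the next state. The label $\ell(x)$ lies strictly between $\sigma_{lo}$ and $\sigma_{hi}$. Since $T$ has no such label, it does not settle $x$.

Apply the induction hypothesis to the first $j+1$ states of $\pi$. It shows that $T$ has at least $k(t/2-j)$ states with labels below $\ell(x)$. These are among its first $lo$ states, so they belong to $A$.

The first $j$ states of $\pi$ lie in $W_{lo}$ by Lemma 4(b), and all labels in $A$ are at most $\sigma_{lo}$. So Lemma 3 applies with $\sigma=\sigma_{lo}$, and the last $|\pi|-j$ states form a tight path of $I/A$.

If $B$ settles $v$, then so does $A*B$. Otherwise, by induction and Lemma 3(b), $B$ contributes at least $k(t/2-(|\pi|-j)+1)$ states whose labels in $A*B$ are below $\ell(v)$. Since $A$ and $B$ have no state in common, the total is at least
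$$k(t/2-j)+k(t/2-|\pi|+j+1)=k(t-|\pi|+1).$$
This also holds if one of the two summands is negative. ∎

**Theorem 2.** Suppose every state has at most two successors. For every heuristic and fixed tie-breaking order, BAR returns a solution with expected work $\tilde O(N+k|p|)$ and expected span $\tilde O(N/k+|p|)$. It always expands $O((N+k|p|)\log^2(N+k))$ distinct states.

*Proof.* By Lemma 1, $p$ is tight, and exactly $N-1$ states have a smaller value of $\ell$ than its goal. By Theorem 1, Explore settles that goal whenever $t\ge N/k+|p|$. So the last value of $t$ is less than $2(N/k+|p|)$.

In a call with parameter $t$, the forest $T$ has at most $kt/2$ states and $W_{lo}$ has at most $kt$. Hence both recursive calls receive $O(kt)$ sources. The set $V$ is not stored. It is the complement of the sets $A$ of at most logarithmically many enclosing calls, so membership takes $\tilde O(1)$ time.

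Apart from its recursive calls, Explore performs $O(\log(kt))$ sweeps, one call to Order on at most $kt$ states, and operations on forests of expected size $\tilde O(kt)$. By Lemmas 2, 4 and 6, its expected work and span satisfy
$$\mathrm{work}(t)\le2\,\mathrm{work}(t/2)+\tilde O(kt),\qquad\mathrm{span}(t)\le2\,\mathrm{span}(t/2)+\tilde O(t).$$
Thus they are $\tilde O(kt)$ and $\tilde O(t)$.

The non-recursive part of a call expands $O(kt\log(2kt))$ distinct states. The whole recursion therefore expands $O(kt\log^2(2kt))$. Summing over the doubling values of $t$ completes the proof. ∎

The solution returned by BAR may differ from $p$. With a different stopping rule, it reproduces the sequential search exactly.

**Corollary 1.** Under the assumptions of Theorem 2, the expansion sequence of GBFS and its solution $p$ can be computed with $k$ threads in expected time $\tilde O(N/k+D)$.

*Proof.* When $t\ge N/k+D$, Lemma 1 and Theorem 1 show that Explore settles all $N$ states. They are then the first $N$ states of its output, in the sequential order.

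After each top-level call, we test whether the output list contains a goal and is, up to its first goal, the run of GBFS. This holds exactly when:

- the list begins with $s_{init}$;
- every other listed state has an earlier predecessor;
- each successor $x$ of a listed state is larger than all states listed after its first predecessor and before $x$, where an unlisted $x$ counts as coming after the whole list.

Sorting and range maximum queries check this with $\tilde O(kt)$ work and $\tilde O(1)$ span. We stop when the test succeeds. The first predecessors are then the parent pointers of GBFS. ∎

The term $k|p|$ in the work can also be removed when the solution length is roughly known.

**Corollary 2.** Under the assumptions of Theorem 2, given a bound $d\ge|p|$, a solution can be found with expected work $\tilde O(N+d)$ and expected span $\tilde O(d)$.

*Proof.* Fix a power of two $t\in[2d,4d)$ and run Explore with the parameter $k=1,2,4,\dots$. By Theorem 1, a goal is found once $k\ge N/d$. Sum the costs of these calls. ∎

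## 6 BAR with Separate Generation and Evaluation

Shimoda and Fukunaga (2024) spread the evaluation of a state's successors over several threads. The same idea extends BAR to any branching factor.

For a state $s$ with more than two successors, replace its outgoing transitions by a balanced binary tree whose leaves are those successors. The new inner nodes are non-goal states, each named by $s$ and an interval of successor indices. Order them below all original states, and lexicographically among themselves. Each operation in the new space takes constant time. BAR needs only the order on states, so the new states need no $h$-values.

**Theorem 3.** For every solvable state space, heuristic and fixed tie-breaking order, in the cost model of Section 2, $k$ threads can find a solution in expected time
$$(M/k+|p|)\cdot\mathrm{polylog}(M+k),$$
without knowing $M$ or $|p|$. They can compute the exact expansion sequence and solution of GBFS in expected time $(M/k+D)\cdot\mathrm{polylog}(M+k)$.

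*Proof.* In the new space, after GBFS expands an original state $s$, it expands all new states belonging to $s$ before any other original state. Its open list is then the same as in the original space. So it expands the original states in the same order, with the same original parents.

It makes at most $M$ expansions in total, and the lengths $|p|$ and $D$ grow by a factor of $O(\log(2M))$. Apply Theorem 2 and Corollary 1, and delete the new states from the output. ∎

The first bound cannot be improved by more than its polylogarithmic factor.

**Proposition 3.** For every $d\ge1$, power of two $n$, and randomized $k$-thread algorithm, there is an instance with $M=O(n+d)$ and $|p|=d+\log_2n+1$ on which the expected time is $\Omega((n+d)/k+|p|)$.

*Proof.* Take a chain of $d$ states followed by a complete binary tree with $n$ leaves. Make one uniformly random leaf the only goal, and give all other states $h$-value 1. Fix the tie-breaking order independently of this choice.

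Any algorithm generates at least $n/2$ leaves in expectation, at most $k$ per time step. It must also generate the states of the solution one after another. Some choice of the goal attains at least the average time. ∎

## 7 Conclusion

We proposed BAR, a parallel search whose total expected running time is $\tilde O(M/k+|p|)$ relative to sequential GBFS with any fixed tie-breaking order. This matches the worst-case lower bound up to polylogarithmic factors. Duplicates can defeat a priority queue which imitates the sequential order, but they do not prevent a near-linear speedup.

Two limitations remain. First, FIFO and LIFO tie-breaking depend on the search history and are not given as fixed orders. Our theorems apply to a fixed order of the user's choice, and so also give a bound relative to worst-case tie-breaking, the benchmark used for OBAT. They do not bound the time relative to FIFO or LIFO specifically. Second, BAR's expansion bound has a polylogarithmic overhead which OBAT's does not, and we have not evaluated BAR experimentally. Reducing the overhead enough for current thread counts, and extending the running time bound to history-dependent tie-breaking, are directions for future work.
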